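# On Lifted Descriptions of the Maximal Admissible Set: One Resonant Pair Versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable, observable, discrete-time linear system with upper and lower output limits, the maximal admissible set (MAS) is a polytope. Its number of facets can grow like $1/(1-\rho)$, where $\rho$ is the spectral radius. This paper shows that auxiliary variables can shorten the description exponentially, with no approximation. Suppose that all eigenvalues, apart from at most one simple complex-conjugate pair, satisfy $|\mathrm{Im}\,\lambda|\le Q(1-|\lambda|)$ with $Q\ge1$. Then the MAS is the projection of a polytope with at most $qQ\,(n+\log\frac{2\gamma}{1-\rho})^c$ facets. Here $n$ is the order, $q$ is the number of outputs, $\gamma$ is the asymmetry of the limits, and $c$ is a large absolute constant. The exceptional pair may be arbitrarily lightly damped. A second exceptional pair cannot be allowed: for explicit seventh-order systems with two such pairs, every lifted linear description needs at least $(1-\rho)^{-1/20}$ inequalities. The upper bound, which is an existence result, is extended to constant inputs with a tightened steady-state constraint.

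## I. Introduction

Let the linear time-invariant system
$$x(t+1)=Ax(t),\qquad y(t)=Cx(t) \tag{1}$$
have state $x(t)\in\mathbb R^n$ and output $y(t)\in\mathbb R^q$, and let the output be confined to
$$\mathbb Y=\{y:\ -y_j^l\le y_j\le y_j^u,\ j=1,\dots,q\},\qquad y_j^l,\,y_j^u>0. \tag{2}$$
The initial states that never lead to a violation form the *maximal admissible set* (MAS),
$$O_\infty=\{x:\ CA^tx\in\mathbb Y\ \text{ for all } t\ge0\}. \tag{3}$$
Predictive controllers and reference governors impose membership in this set at every sample [1], [2], so they must store and process a description of it.

Gilbert and Tan [1] proved that, under stability and observability, only the constraints up to a finite *admissibility index* $t^*$ are needed in (3). Ossareh and Kolmanovsky [3] bounded $t^*$ by matrix power series and by Lyapunov level sets. They observed that it tends to be large when the spectral radius $\rho$ is near one, as happens under fast sampling. Other bounds appear in [4], [5], and an implicit finite-horizon representation appears in [6]. In all these descriptions, each time step contributes its own inequalities. Better bounds on $t^*$ cannot remove this cost, since a second-order system can already have $1/(1-\rho)$ facets.

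An optimization-based controller, however, does not need the facets. It can use a *lift*: a system of linear inequalities and equations in $x$ and auxiliary variables whose solution set projects onto $O_\infty$. The least number of inequalities in a lift is the *extension complexity*, $\mathrm{xc}(O_\infty)$ [7]. This paper asks how that number grows as $\rho\to1$.

The answer depends on resonance, measured by $|\mathrm{Im}\,\lambda|/(1-|\lambda|)$. Suppose this ratio is bounded for all eigenvalues except one simple conjugate pair. Then, for bounded constraint asymmetry, the MAS has an exact lift of size polynomial in $n$, $q$ and $\log\frac1{1-\rho}$ (Theorem 1). With two exceptional pairs, a power of $\frac1{1-\rho}$ can be necessary, even for $n=7$ (Theorem 3).

The closest earlier results concern special polytopes. Regular $k$-gons have lifts of size $O(\log k)$ [8], [9], whereas generic $k$-gons need size at least $\sqrt{2k}$ [9]. The convex hull of the points $(t,\dots,t^n)$, $t=1,\dots,k$, has a lift of size $O(\log k)^{\lfloor n/2\rfloor}$ [10]. These constructions rest on reflection symmetries and product formulas, which a general MAS lacks. We know of no published bound of either kind in Theorems 1 and 3 for the MAS.

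The upper bound uses the factorization viewpoint of Yannakakis [7]: we write all constraint slacks as nonnegative combinations of a few fixed nonnegative sequences. Time is subdivided until the slack is nearly constant on each piece. There are too many possible pieces to assign a sequence to each, so each piece is grouped with copies of itself located where the slack is much larger. That larger slack absorbs the error. Absorbing a low-rank error in a positive margin is an idea found in work of Hrubeš [11]. Hashing modulo a prime and reducing a random family by sampling are standard in communication complexity [12].

Section II treats unforced systems, Section III treats constant inputs, and Section IV concludes.

We use the following notation. The base of $\log$ is 2, $1_S$ is the indicator of $S$, and $\|\theta\|$ is the distance from a real number $\theta$ to the nearest integer. Constants in $O(\cdot)$ are absolute. We put $\delta=1-\rho$ and, as in [3], $\gamma=\max_j\max\{y_j^u/y_j^l,\ y_j^l/y_j^u\}$.

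## II. Main Results: Unforced Systems

**Assumption 1.** The matrix $A$ has $\rho<1$, the pair $(A,C)$ is observable, and $\mathbb Y$ is given by (2).

**Assumption 2.** For some $Q\ge1$, all eigenvalues of $A$, except possibly one simple nonreal pair $\mu,\bar\mu$, satisfy $|\mathrm{Im}\,\lambda|\le Q(1-|\lambda|)$.

**Theorem 1.** *There is an absolute constant $c$ such that, under Assumptions 1 and 2,*
$$\mathrm{xc}(O_\infty)\le qQ\Big(n+\log\frac{2\gamma}{1-\rho}\Big)^c. \tag{4}$$

**Remark 1.** Assumption 2 holds with $Q=1$ for every stable system with real spectrum, and for every stable system of order at most three. If $A=e^{hF}$ with $F$ Hurwitz, a pole $-\sigma+i\omega$ of $F$ has resonance $|\sin h\omega|/(e^{h\sigma}-1)\le|\omega|/\sigma$. Thus $Q$ can be chosen independently of $h$, and (4) is polylogarithmic in the sampling rate.

**Remark 2.** Let $n=2$, $q=1$, $\mathbb Y=[-1,1]$, and let $(A,C)$ be observable with a double eigenvalue $\rho=e^{-\omega}\ge1/2$. For each integer $0\le k\le1/\omega$, the output $\rho^{t-k}(1+\omega(t-k))$ lies in $[0,1]$ and equals 1 only at $t=k$. Both constraints at time $k$ therefore define facets, so there are at least $2/\omega\ge1/(1-\rho)$ facets. Theorem 1 compresses this description exponentially. A lift with $R$ inequalities has at most $2^R$ nonempty faces, so growth with $\log\frac1{1-\rho}$ is unavoidable.

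Subsections A–D prove Theorem 1. Subsection E treats two resonant pairs.

### A. Slack Sequences and Power Series

A *dictionary* for a class of sequences on a set $I$ is a finite set of nonnegative functions on $I$ whose nonnegative combinations include every member of the class, restricted to $I$.

For $\Gamma\ge1$, let $\mathcal F_\Gamma$ consist of the sequences $f=1-\bar y$, where $\bar y(t)=\bar cA^tx$ for some real row $\bar c$ and vector $x$, and $-\Gamma\le\bar y(t)\le1$ for all $t\ge0$. Define
$$E=5\Gamma(16/\delta)^n,\quad N=\lceil2\delta^{-1}\ln(2E)\rceil,\quad \eta=\tfrac12(2N+1)^{-n},\quad d=\lceil c_1\log(E/\eta)\rceil,$$
where $c_1$ is a sufficiently large absolute constant. Each of $E$, $N$, $1/\eta$ and $2^n$ is at most $2^{d/c_1}$, and $d=O(n\log(2n\Gamma/\delta))$. We use without comment that $d$ exceeds any required absolute constant.

**Theorem 2.** *If $\rho<1$ and Assumption 2 holds, then $\mathcal F_\Gamma$ has a dictionary of size $Qd^{O(1)}$ on $\{0,\dots,N-1\}$.*

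As in the first method of [3], we begin by expressing late outputs through early ones.

**Lemma 1.** *Let $y$ satisfy a linear recurrence of order $k$ whose characteristic roots lie in a compact convex subset $\Omega$ of the closed unit disk. For every polynomial $g(\zeta)=\sum_tg_t\zeta^t$,*
$$\Big|\sum_tg_ty(t)\Big|\le\max_{t<k}|y(t)|\ \sum_{i<k}\frac{2^i}{i!}\max_\Omega|g^{(i)}|.$$
*The last sum is at most $(8/\delta)^k$ times the maximum of $|g|$ within distance $\delta/4$ of $\Omega$.*

*Proof.* We may replace $g$ by its Newton interpolant $\sum_{i<k}g[\lambda_1,\dots,\lambda_{i+1}]\prod_{j\le i}(\zeta-\lambda_j)$ at the roots. The absolute values of the coefficients of the $i$-th product sum to at most $2^i$. The Hermite–Genocchi formula bounds the divided difference by $\max_\Omega|g^{(i)}|/i!$. Cauchy's estimate gives the second claim. ∎

Taking $g=\zeta^t$ gives
$$\max_{t<n}|\bar y(t)|\le\Gamma\quad\Longrightarrow\quad|\bar y(t)|\le Ee^{-3\delta t/4}\le\tfrac12\quad(t\ge N). \tag{5}$$
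For $f\in\mathcal F_\Gamma$, $t\ge0$ and $k\ge1$, the sequence $i\mapsto f(t+ik)$ satisfies a recurrence of order $n+1$ and is at least $1/2$ at $i=N$. Taking $g=\zeta^N$ gives a bound of Turán type [13]:
$$\max_{0\le i\le n}f(t+ik)\ge\eta. \tag{6}$$

*Proof of Theorem 1 from Theorem 2.* Let $\psi_1,\dots,\psi_R$ be a dictionary for $\mathcal F_\gamma$, with no $\psi_r$ identically zero. For each output $j$ and all $t<N$, impose
$$1-\frac{C_jA^tx}{y_j^u}=\sum_r\alpha_{jr}\psi_r(t),\qquad1+\frac{C_jA^tx}{y_j^l}=\sum_r\beta_{jr}\psi_r(t),\qquad\alpha_{jr},\beta_{jr}\ge0. \tag{7}$$
If $x\in O_\infty$, the left sides belong to $\mathcal F_\gamma$, so (7) is solvable. Conversely, (7) implies the constraints for $t<N$. Since $N\ge n$, (5) implies the rest. The solution set is bounded and has $2qR$ inequalities. Eliminating the equations leaves a polytope with at most $2qR$ facets. ∎

To prove Theorem 2, we treat even and odd times separately. Write $f(t)$ again for $f(2t)$ or $f(2t+1)$. These sequences lie in the space $V$ of real solutions of the recurrence with roots $1,\lambda_1^2,\dots,\lambda_n^2$. This space has dimension $n+1\le d$, contains the constants, and is invariant under forward shifts.

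Let $\bar Q$ be the least power of two with $\bar Q\ge Qd^4$. Split $[0,\bar Q)$ into single times, and split each later interval $[2^j,2^{j+1})$ into $\bar Q$ equal blocks. Only $Qd^{O(1)}$ blocks meet $[0,N)$. Dictionaries on different blocks combine by extension by zero, and single times are trivial. It therefore suffices to find a dictionary of size $d^{O(1)}$ on one block $[T,T+2^L)$, where
$$2^L\le T/(Qd^4),\qquad1\le L\le d/c_1.$$

**Lemma 2.** *There is an irrational $\theta\in(0,\frac12)$, independent of $f$, with the following property. For each $f$ there is a real polynomial $P$ of degree at most $d$ such that one of the following holds for all integers $0\le t\le6\cdot2^L$:*

*(a) $|f(T+t)-P(t)|\le2^{1-d/2}$;*

*(b) $|f(T+t)-P(t)-\chi(t)|\le2^{-d/2}4^{-L}$, where $\chi(t)=ar^t\sin^2\pi(t\theta-\phi)$ for some real $a,r,\phi$ with $2^{-d/2}<a\le E$ and $1-d^{-2}\le r^t\le1$.*

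*Proof.* Work first in the original time variable, and suppose $|\mathrm{Im}\,\mu|>3Q(1-|\mu|)$. The function $|\mathrm{Im}\,\zeta|-Q(1-|\zeta|)$ is $2Q$-Lipschitz. It exceeds $2Q\delta$ at $\mu$ and is nonpositive at the nonexceptional eigenvalues. Also $|\mu-\bar\mu|\ge\delta$. Hence every other eigenvalue is at distance at least $\delta$ from $\mu$.

Write $\bar y=y_0+2\,\mathrm{Re}(\kappa\mu^t)$, where $y_0$ contains the nonexceptional modes. Annihilating all modes except $\mu$ gives $|\kappa|\le\Gamma(2/\delta)^n$. With $z=y_0+2|\kappa||\mu|^t$,
$$1-\bar y=1-z+2|\kappa||\mu|^t\big(1-\cos(t\arg\mu+\arg\kappa)\big).$$
If there is no such $\mu$, put $z=\bar y$ and $\kappa=0$.

After passing to even or odd times, this reads
$$f(t)=1-z(t)+\alpha r^t\sin^2\pi(t\theta-\phi).$$
Here $r\in(0,1)$ and $\theta\in[0,\frac12]$ depend only on $A$, and both $|z(t)|$ and $\alpha\ge0$ are at most $5\Gamma(2/\delta)^n$. Since $|1-\lambda^2|\le1-|\lambda|^2+2|\mathrm{Im}\,\lambda|$, the at most $n$ characteristic roots of $z$ lie in the convex set
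$$\Omega=\{\zeta:\ |\zeta|\le1-\delta,\ \ |1-\zeta|\le7Q(1-|\zeta|)\}.$$
Within distance $\delta/4$ of $\Omega$ we have $|1-\zeta|\le10Qu$, where $u=1-|\zeta|$.

Let $P$ be the forward-difference series of $1-z(T+t)$, truncated at degree $d$. Its error is governed by Lemma 1 with $g=\zeta^T\sum_{k>d}\binom tk(\zeta-1)^k$. As $20Qt\le T$,
$$|g|\le e^{-uT}\sum_{k>d}\frac{(uT/2)^k}{k!}\le2^{-d}.$$
The error is thus at most $2^{-d}E$.

Put $a=\alpha r^T$ and absorb $T\theta$ into $\phi$. If $a\le2^{-d/2}$, then (a) holds. Otherwise $r^T\ge2^{-d}$, so $r^t\ge2^{-6/d^3}\ge1-d^{-2}$. Replace $\theta$ by an irrational number in $(0,\frac12)$ so close that $\chi$ changes by at most $2^{-d}$ whenever $a\le E$ and $t\le6N$. Then (b) holds. ∎

From now on we write $f(t)$ for $f(T+t)$. For a polynomial $P(t)=p_0\prod_z(t-z)$ of degree at most $d$, with complex zeros counted with multiplicity, define
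$$\Pi_s(t)=|p_0|\prod_z\max\{|t-z|,\ d^42^s\}.$$
The zero polynomial is given $p_0=0$ and no zeros. Call $t$ *$s$-far* if every zero is at distance more than $d^42^s$ from it. For $|t'-t|\le d2^s$, comparing factors gives
$$|P(t')|\le\Pi_s(t')\le2\Pi_s(t), \tag{8}$$
$$P(t')=(1+O(d^{-2}))P(t)\quad\text{and}\quad\Pi_s(t)=|P(t)|\qquad\text{if $t$ is $s$-far}. \tag{9}$$

**Lemma 3.** *Let the progression $t_1+ik$, $0\le i<2^\ell$, with $k\ge1$, lie in $[0,6\cdot2^L]$. In case (b), assume $2^\ell\|k\theta\|\le2$. Then there is a real polynomial $\hat P$ of degree at most $d$, with associated functions $\hat\Pi_s$, such that*
$$|f(t_1+ik)-\hat P(i)|\le d^{-2}\hat\Pi_0(i),\qquad0\le i<2^\ell.$$

*Proof.* If $2^\ell\le n$, interpolate exactly. Otherwise, note that in case (b) the function $\chi(t_1+ik)$ is a combination of three exponentials in $i$. Their exponents have modulus at most $1+4\pi$ throughout the range, and their coefficients have total modulus at most $E$. Taylor approximation of degree $d$ thus has error at most $2^{-d}E$. In both cases we obtain $\hat P$ with total error at most $2^{1-d/2}\le d^{-2}\eta/4$.

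Each $i$ belongs to a run of $n+1$ indices in the range. By (6), $|\hat P|\ge\eta/2$ somewhere in that run. Hence $\hat\Pi_0(i)\ge\eta/4$ by (8). ∎

### B. From Trees to Dictionaries

We encode times by binary words $x$ of a fixed length at most $d$, through $t(x)=\sum_iW_ix_i$ with positive integer weights. A set $\mathcal V$ of *valid* words will represent the block. Sequences are regarded as functions on all words.

A *cell* is a set of words obtained by fixing some positions, so that the free positions form at most two runs. For a cell $v$ and a function $g$, the *copy* $g^v(x)$ is the value of $g$ after the fixed positions of $v$ have been written over $x$. By shift invariance, the copies $f^v$, $f\in V$, lie in a space of dimension at most $d$ that depends only on the free positions of $v$.

A *test of width $W$* is a set of words recognized by a deterministic automaton that reads the positions in order. Its transitions may depend on the position, and it has at most $W$ states at each position.

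Let $\mathcal T$ be a family of tests containing $\mathcal V$. For a nonnegative $f\in V$, put $M_v=\max_vf$. A *certificate* for $f$ is a tree of cells, with at most $X$ nodes, whose root is the set of all words. The children of an internal node fix a common set of at most three further positions, in all ways that leave a valid word. We require:

- **(C1)** On each leaf $v$, $f\ge(1-\frac1{2d})M_v$.
- **(C2)** Each internal node $w$ lies in some $G_w\in\mathcal T$ such that $f\ge4dXM_w$ on $\mathcal V\cap(G_w\setminus w)$.

**Lemma 4.** *If $\mathcal T$ consists of $d^{O(1)}$ tests of width $d^{O(1)}$, then the nonnegative $f\in V$ that have a certificate share a dictionary of size $d^{O(1)}$ on $\mathcal V$.*

*Proof.* We first define the dictionary. Add to $\mathcal T$ all sets that fix at most three positions. An *atom* of a test is the set of words whose bits in a given run drive one given state to another. There are $d^{O(1)}$ atoms.

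A copy of a test, or of its complement, is a disjoint union of intersections of at most two atoms: classify words by the states reached at the ends of the free runs. Hence any Boolean combination of at most eight tests or copies is a disjoint union of intersections of at most sixteen atoms.

In each space of copies of $V$, choose interpolation points that maximize the absolute determinant. By Cramer's rule, the corresponding Lagrange basis satisfies $|e_i|\le1$. For every $g$ in that space,
$$d\max|g|\pm g\ \in\ \mathrm{cone}\{1,\ 1+e_i,\ 1-e_i\}. \tag{10}$$
The dictionary consists of the functions $1$ and $1\pm e_i$, multiplied by indicators of intersections of at most sixteen atoms. Its size is $d^{O(1)}$.

Now fix a certificate. For a child $v$ of $w$, let $H_v$ consist of the words of $G_w$ that agree with $v$ in the newly fixed positions. At the root, let $H_v$ be the set of all words. Since $H_v\cap w=v$, we have $H_v\setminus v\subseteq G_w\setminus w$. Also $M_w\ge M_v$. So for every internal node $w$,
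$$f\ge4dXM_w\quad\text{on}\quad Z_w:=\mathcal V\cap(H_w\triangle G_w).$$

Set $h=\sum_w2dM_w1_{Z_w}$, summed over internal nodes, and $g=1_{\mathcal V}(f-h)$. A term contributes to $h^v$ only if $Z_w$ meets $v$. In that case its coefficient is at most $M_v/(2X)$. Therefore
$$M_v/2\pm h^v\ \in\ \mathrm{cone}\{1,\ 1_{Z_w}^v,\ 1-1_{Z_w}^v\}. \tag{11}$$

Because $g$ vanishes off $\mathcal V$, we have $1_{G_w}g^w=\sum_v1_{H_v}g^v$, summed over the children of $w$. Add these identities over all internal nodes, and use $f=g+h$ on $\mathcal V$. This gives, on $\mathcal V$,
$$f=\sum_{v\text{ leaf}}1_{H_v}g^v+\sum_{w\text{ internal}}\Big[1_{H_w\setminus G_w}(2dM_w+g^w)+1_{G_w\setminus H_w}(2dM_w-g^w)\Big].$$
For a leaf,
$$g^v=1_{\mathcal V}^v\big[\big(M_v/2-(M_v-f^v)\big)+\big(M_v/2-h^v\big)\big],$$
and $d\max|M_v-f^v|\le M_v/2$ by (C1). For an internal node,
$$2dM_w\pm g^w=1_{\mathcal V}^w(dM_w\pm f^w)+dM_w(1-1_{\mathcal V}^w)+(dM_w\mp h^w).$$
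By (10) and (11), every term is a nonnegative combination of dictionary functions. ∎

### C. Masks

This subsection supplies the sets required in (C2).

Let $\mathcal P_0,\dots,\mathcal P_{L'}$, with $L'\le d$, be partitions of an integer interval $I$ into intervals. Suppose that each refines the next and that $\mathcal P_{L'}=\{I\}$. Members of $\mathcal P_s$ are said to have *height* $s$. Assume that they have diameter at most $2^s$, that they carry distinct integer labels in $[0,2^d)$, and that any real interval of length $2^s$ meets $O(1)$ of them.

A *mask* is specified by a modulus $m$ and sets $S_s$ of residues. It consists of the $t$ whose interval of height $s$ has its label in $S_s$ modulo $m$, for every $s$.

**Lemma 5.** *Let $1\le K\le d^{O(1)}$. There is a family of $d^{O(1)}$ masks, with moduli $d^{O(1)}$, with the following property. Let $\deg P\le d$, and let $w\in\mathcal P_s$ have a left endpoint $t_w$ that is not $(s+2)$-far. Then some mask $G$ in the family contains $w$, imposes no condition below height $s$, and satisfies*
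$$t\text{ is $s$-far}\quad\text{and}\quad|P(t)|\ge K\,\Pi_{s+2}(t_w)\qquad\text{for all }t\in G\setminus w. \tag{12}$$

*Proof.* We list intervals whose removal ensures (12), and then avoid them at random.

*Step 1: a sufficient condition.* Put $r_z=\max\{|t_w-z|,d^42^{s+2}\}$, and let $b$ be the least integer with $2^b\ge Kd^42^{s+2}$. For integers $j$ and $k$, define
$$\nu_j=\sum_z\min\{1,2^j/r_z\},\qquad J_k=\sum_{b<j\le k}\nu_j,\qquad n_j(t)=\#\{z:|t-z|<2^j\}.$$
Some zero has $r_z=d^42^{s+2}$. Hence $\nu_b\ge1$ and $\sum_{j\le b}\nu_j\ge\log K$.

Forbid every interval of height $s$, other than $w$, that has a point within $2^b$ of $t_w$ or of a zero. Call these $d^{O(1)}$ intervals *near*. If $b\ge L'$, they cover $I\setminus w$, and we go to Step 3 with $R=0$.

Let $t\notin w$ lie in no near interval. Then $t$ is $s$-far, and $n_j(t)=0$ for $j\le b$. If $k\ge b$ and $|t-t_w|\le2^k$, each zero satisfies
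$$\log\frac{|t-z|}{r_z}\ge\sum_{j\le k}\min\Big\{1,\frac{2^j}{r_z}\Big\}-4\min\Big\{1,\frac{2^k}{r_z}\Big\}-\#\{j\le k:|t-z|<2^j\}.$$
To check this, put $u=2^k/r_z$. If $u\le\frac12$, then $r_z=|t_w-z|$. The left side is at least $\log(1-u)\ge-2u$, and the right side is at most $-2u$. If $u>\frac12$, the first two terms on the right total at most $\log u$, while the count is at least $\log(2^k/|t-z|)$.

Summing over the zeros shows that (12) holds at $t$ whenever
$$4\nu_k+\sum_{b<j\le k}n_j(t)\le J_k. \tag{13}$$

*Step 2: a short list of heights.* Start at $k_0=L'$. While $k_a>b$, set
$$\alpha_a=\lfloor\log J_{k_a}\rfloor,\quad\beta_a=\lfloor\log\nu_{k_a}\rfloor,\quad\ell_a=\max\{1,2^{\alpha_a-\beta_a-4}\},\quad k_{a+1}=k_a-\ell_a.$$
Then
$$J_{k_a}/32\le\ell_a\nu_{k_a}\le\max\{\nu_{k_a},J_{k_a}/8\}. \tag{14}$$
Since $J_k\le(k-b)\nu_k$, the sequence ends exactly at $k_R=b$. Put $\beta_R=\lfloor\log\nu_b\rfloor$.

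At each step, either $\nu$ falls by half or, by (14), $J$ loses at least $1/64$ of its value. As $1\le J_k\nu_k\le d^3$ for $b<k\le L'$, we get $R=O(\log d)$. The sequences $\alpha$ and $\beta$ are monotone, with length and range $O(\log d)$. They therefore have only $d^{O(1)}$ possible values.

Let $v_a$ be the interval of height $k_a$ containing $w$. The near intervals cover $v_R\setminus w$. Inside each $v_a\setminus v_{a+1}$, forbid the following intervals.

- If $\ell_a=1$, forbid all intervals of height $k_{a+1}$. They form class $(a,a+1)$.
- If $\ell_a>1$, then for $a<i<R$ forbid the intervals of height $k_i$ that contain a point $t$ with $n_{k_i}(t)>2^{a-i}\nu_{k_i}$. They form class $(a,i)$.

At most $2\nu_{k_a}$ zeros lie within $2^{k_a}$ of $v_a$, because each has $r_z\le2^{k_a+1}$. Each zero lies within $2^{k_i}$ of $O(1)$ intervals of height $k_i$. So class $(a,i)$ has $O(d)$ members, and its size is also
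$$O\big(2^{i-a}\,2^{\beta_a-\beta_i}\big). \tag{15}$$

Suppose $t\in v_a\setminus v_{a+1}$ lies in no forbidden interval, and put $k=k_a$. Then $\ell_a\ge2$. By (14), $\nu_k\le J_k/16$ and $\ell_i\nu_{k_i}\le J_k/8$ for $a\le i<R$. Consequently
$$\sum_{b<j\le k}n_j(t)\le\sum_{i=a}^{R-1}\ell_in_{k_i}(t)\le\frac{J_k}8\Big(2+\sum_{i>a}2^{a-i}\Big)\le\frac{3J_k}8.$$
Thus (13) holds, and it suffices to avoid the forbidden intervals.

*Step 3: a random mask.* Choose a prime $m$ that separates the labels of $w$ and its ancestors from all different labels, at the same height, of forbidden intervals and their ancestors. This excludes the prime factors of $d^{O(1)}$ nonzero integers of size below $2^d$. Hence we can take $m=d^{O(1)}$.

Let $S_s$ be one uniformly random residue. For $1\le i\le R$, put each residue in $S_{k_i}$ independently with probability $\pi_i=2^{\beta_i-\beta_{i-1}-2}$. Impose no other conditions. The mask contains $w$ with probability at least $1/(md4^R)$. Condition on this event. All near intervals are then excluded.

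An interval of class $(a,i)$ passes the conditions at heights $k_{a+1},\dots,k_i$ with probability
$$\pi_{a+1}\cdots\pi_i=4^{a-i}2^{\beta_i-\beta_a}\le\tfrac14.$$
By (15), these probabilities sum to $O(R)$. The failure events are decreasing functions of independent indicators, so they are positively correlated by Harris' inequality [14]. All these intervals therefore fail with probability at least $e^{-O(R)}=d^{-O(1)}$.

Finally, choose $(s,m,R,\alpha,\beta)$ uniformly among its $d^{O(1)}$ possible values. This gives one distribution, independent of $P$ and $w$, that succeeds for each of them with probability $d^{-O(1)}$. Success depends only on $w$ and the forbidden list, for which there are at most $2^{d^{O(1)}}$ possibilities. By the union bound, some choice of $d^{O(1)}$ independent samples succeeds for all of them. ∎

### D. Construction of the Certificates

In case (a) of Lemma 2, we use the ordinary binary encoding of $[0,2^L)$, with all words valid.

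In case (b), we need an encoding that resolves both the time $t$ and the phase $t\theta$. Let $a_j$ be the partial quotients of $\theta$, and let $1=q_0<q_1<\cdots$ be the denominators of its convergents. We use these standard facts [15]:

- $q_{j+2}\ge2q_j$, and $\frac1{2q_{j+1}}<\|q_j\theta\|<\frac1{q_{j+1}}$.
- $\|t\theta\|>\frac1{2q_j}$ for $0<t<q_j$.
- Any $q_j$ consecutive integers include a $t$ with $\|t\theta-\phi\|\le2/q_j$.
- The greedy, or Ostrowski, expansion $t=\sum_jb_jq_j$ is characterized by $0\le b_0<a_1$, $0\le b_j\le a_{j+1}$, and $b_{j-1}=0$ whenever $b_j=a_{j+1}$.

Write each digit $b_j$ in binary. The positions are the pairs $(j,k)$ with $2^kq_j<\min\{q_{j+1},2^L\}$. Each has a *time weight* and a *phase weight*,
$$W=2^kq_j\in[q_j,q_{j+1}),\qquad\Theta=2^k/q_{j+1}\in[1/q_{j+1},1/q_j),$$
and $\|W\theta\|\le\Theta$. Order the positions by decreasing $W$.

Since $q_{j+2}\ge2q_j$, any range $(u,2u]$ contains at most three weights of either kind. Thus words have length at most $d$, and all words have $t(x)\le6\cdot2^L$. The valid words are the expansions of $0,\dots,2^L-1$. They form a test of bounded width, because validity consists of the digit conditions and one lexicographic comparison.

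A *time cell* of height $s$ fixes the positions with $W>2^{s-1}$. A *phase cell* of depth $p$ fixes those with $\Theta>2^{-p}$. We consider only cells that contain a valid word, and label each by the binary integer formed by its fixed bits. Over all words of a time cell, $t$ varies by at most $3\cdot2^s$. Over all words of a phase cell, $t\theta$ varies modulo one by at most $6\cdot2^{-p}$. The positions free in both form at most two runs.

**Lemma 6.** *The valid times in the time cells of heights $0,\dots,L+1$ form partitions as in Subsection C. Moreover, only $O(1)$ phase cells of depth $p$ contain a valid $t$ with $t\theta$ in a given arc of length $2^{-p}$.*

*Proof.* Consider the expansions of all nonnegative integers, and let $W=2^kq_j$ be the least weight above $2^{s-1}$. Then $W\le2^s$. Fixing the digits above $j$ gives intervals of length $q_{j+1}$, or of length $q_j$ when $b_{j+1}=a_{j+2}$. No two intervals of the second kind are adjacent. Time cells arise by cutting these intervals, from the left, into pieces of length $W$ and a remainder. So among any three consecutive cells, one has length $W$. Restricting to $[0,2^L)$ proves the first claim.

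The second claim is trivial for $p=0$. Otherwise, take $i$ with $q_i<2^p\le q_{i+1}$, and let $k$ be least with $2^k>q_{i+1}2^{-p}$. A phase cell is determined by $t'=\sum_{j<i}b_jq_j<q_i$ and $b'=\lfloor b_i/2^k\rfloor$. Its phases lie within $6\cdot2^{-p}$ of $t'\theta\pm2^kb'\|q_i\theta\|$, with the sign depending only on $i$.

The last term has size at most $1/q_i$. The points $t'\theta$ are $1/(2q_i)$-separated, so $O(1)$ values of $t'$ are possible. For each of them, successive values of $b'$ move the phase by more than $2^{-p-1}$, within a total range of at most one. Hence $O(1)$ values of $b'$ are possible. ∎

*Proof of Theorem 2.* We build a certificate in two stages. Call a cell *thin* if its free positions lie within a single digit. In case (a), we regard the whole word as one digit with $q_0=1$, so the root is thin.

*First stage.* This stage is needed only when the root is not thin. Each node is the intersection of a time cell $\tau$ of height $s$ and a phase cell $\varphi$ of depth $p$, starting from $(s,p)=(L+1,0)$. Let $t_\tau$ be the least valid time in $\tau$, and set
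$$\Pi(\tau)=\Pi_s(t_\tau),\qquad\Delta(\varphi)=\min_{t\in\varphi\cap\mathcal V}\|t\theta-\phi\|,\qquad\xi=a4^{-p}.$$
Thin nodes pass to the second stage. The others are handled as follows.

1. If $\Pi(\tau)>d^4\xi$, make the node a leaf when $t_\tau$ is $s$-far. Otherwise split it by lowering $s$ by one.
2. If $\Pi(\tau)\le d^4\xi$, make the node a leaf when $\Delta(\varphi)>d^42^{-p}$. Otherwise split it by raising $p$ by one.

Each split fixes at most three positions. By Lemma 6, only $d^{O(1)}$ time cells and phase cells are ever split. This stage therefore has $d^{O(1)}$ nodes.

A node that is not thin has free positions in digits $i<j$. Their weights show that $2^p\le q_j\le2^{s-1}$ and $q_j<2^L$. So every first-stage node has $p\le L$, and admits a $j$ with $2^{p-1}\le q_j\le\min\{2^s,2^L\}$. In particular, $|f-P-\chi|\le\xi$.

Starting from any valid $t$, the next $q_j$ integers include one at which $\chi\le160\xi$. Since $f\ge0$, we have $P\ge-161\xi$ there. By (9), for valid $t$,
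$$t\text{ is $s$-far and }|P(t)|\ge d^4\xi\quad\Longrightarrow\quad P(t)>0. \tag{16}$$
This rules out cancellation between $P$ and $\chi$ at such times.

Put $\chi_0=a\sin^2\pi\Delta(\varphi)$. On all words of the node,
$$\chi=\chi_0+O\big(d^{-2}\chi_0+\sqrt{\chi_0\xi}+\xi\big).$$
On a leaf from rule 1, (9) and (16) give $f=(\Pi(\tau)+\chi_0)(1+O(d^{-2}))$. On a leaf from rule 2, we have $\chi_0\ge d^8\xi$ and $|P|\le2d^4\xi$, so $f=\chi_0(1+O(d^{-2}))$. Both satisfy (C1).

*Second stage.* The words of a thin node $w_0$ represent a progression $t_1+iq_j$, $0\le i<2^\ell$. If $\ell=0$, the node is a leaf. Otherwise Lemma 3 applies, since in case (b) we have $2^{\ell-1}q_j<q_{j+1}$.

Bisect the index range repeatedly. Stop at an interval of length $2^s$ if $s=0$ or if its left endpoint is $s$-far for $\hat P$. This creates $d^{O(1)}$ nodes. The leaves satisfy (C1) by Lemma 3, (8) and (9).

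The whole tree has at most $X=d^{O(1)}$ nodes, where $X$ does not depend on $f$. We use Lemma 5 with $K=d^6X$. A mask extends to all words as a test of width $m+1$, which tracks the prefix modulo $m$ and has one rejecting state.

*Condition (C2) in the first stage.* At the root, take the set of all words. Let $w=\tau\cap\varphi$ be any other first-stage node, thin or not. Either $p=0$ or the parent of $\varphi$ was split by rule 2. In both cases, $\chi=O(d^8\xi)$ on $w$. We take $G_w=G^1\cap G^2$, defined as follows.

If $s=L+1$, let $G^1$ be the set of all words. Otherwise the parent $\tau'$ of $\tau$ was split by rule 1. Hence $\Pi(\tau')>d^4\xi$, $M_w=O(d^4)\Pi(\tau')$, and $t_\tau$ is not $(s+2)$-far. Let $G^1$ be the mask for $\tau$ from Lemma 5. By (8), valid $t\in G^1\setminus\tau$ have $|P(t)|\ge K\Pi(\tau')/2$. By (16), $P(t)>0$, and so
$$f(t)\ge K\Pi(\tau')/4\ge4dXM_w.$$

If $p=0$, let $G^2$ be the set of all words. Otherwise the last use of rule 2 and (8) give $|P|\le8d^4\xi$ on $\tau$, so $M_w=O(d^8\xi)$. By Lemma 6, only $O(K)$ phase cells of depth $p$ have $\Delta\le K2^{-p}$. Choose a prime of size $d^{O(1)}$ that separates the label of $\varphi$ from the other labels among them. Let $G^2$ consist of the words whose depth-$p$ label is congruent to that of $\varphi$. Valid $t\in(G^2\cap\tau)\setminus\varphi$ then satisfy
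$$f(t)\ge K^2\xi-9d^4\xi\ge4dXM_w.$$

*Condition (C2) in the second stage.* Let $w$ be an internal node strictly below a thin first-stage node, or thin root, $w_0$. Let its index interval have length $2^s$ and left endpoint $i_w$. Then $M_w\le3\hat\Pi_s(i_w)$.

Apply Lemma 5 to $\hat P$ and the dyadic partitions of the index range. This gives a test $G^3$ on the free positions of $w_0$. On $(G^3\cap w_0)\setminus w$, Lemma 3, (12) and $f\ge0$ give
$$f\ge|\hat P|/2\ge KM_w/6\ge4dXM_w.$$
Since $M_{w_0}\ge M_w$, the set $G_w=G_{w_0}\cap G^3$ satisfies (C2).

The possible sets $G^1$, $G^2$ and $G^3$, over all depths, primes, digits and values of $\ell$, form a family of $d^{O(1)}$ tests of width $d^{O(1)}$. This family does not depend on $f$, and the same holds for the intersections used above. Apply Lemma 4 to each of the two encodings, and take the union of the two dictionaries. ∎

### E. Two Resonant Pairs

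We now show that Assumption 2 cannot allow a second exceptional pair. The proof is a rectangle argument of the kind used for approximate lifts in [16]. Its analytic input is the classical smoothing property of the Radon transform [17], which we prove in the form needed.

**Theorem 3.** *For an integer $M$, let $\rho=e^{-1/M^4}$ and $\vartheta=2\pi/M^2$. Let $(A,C)$ be an observable single-output system of order seven with eigenvalues*
$$\rho e^{\pm i\vartheta},\quad\rho^2e^{\pm i\vartheta},\quad\rho^2,\quad\rho^3,\quad\rho^4,$$
*and let $\mathbb Y=[-3,1]$. For all sufficiently large $M$, $\ \mathrm{xc}(O_\infty)\ge(1-\rho)^{-1/20}$.*

*Proof.* For $a\in[0,1]$ and $b\in\mathbb R/2\pi\mathbb Z$, define
$$c_a(x)=x\big(1+(1-ia)(1-x)\big),\qquad f_{a,b}(t)=\big|1-c_a(\rho^t)e^{i(t\vartheta-b)}\big|^2.$$
With $u=1-x\in[0,1]$, we have $|c_a(x)|^2=(1-u^2)^2+a^2u^2(1-u)^2\le1$. Hence $0\le f_{a,b}\le4$. Expanding the square shows that $1-f_{a,b}$ is a real combination of the seven modes. It is therefore the output from a state in $O_\infty$, and $f_{a,b}$ is the slack of the upper limit.

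Let $R=\mathrm{xc}(O_\infty)+1$. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant 1 and the slacks of a lift. Triangulating $O_\infty$ gives a continuous choice of lifted points. Thus
$$f_{a,b}(t)=\sum_{r=1}^Ru_r(a,b)\,v_r(t),\qquad u_r,v_r\ge0, \tag{17}$$
with each $u_r$ continuous.

Put $h=1/M$ and $z=h^{3/2}$. Any $M^2$ consecutive times realize all phases that are multiples of $\vartheta$. So for $\tau\in[0,h]$ and each angle $\varphi$, we can choose $t(\tau,\varphi)$ measurably with $t/M^4=\tau+O(h^2)$ and $t\vartheta=\varphi+O(h^2)$ modulo $2\pi$. Since $c_a(e^{-\tau})=e^{-ia\tau}+O(\tau^2)$,
$$\sqrt{f_{a,b}(t(\tau,\varphi))}=\big|1-e^{i(\varphi-b-a\tau)}\big|+O(h^2).$$
The slack is thus $O(h^4)$ when $\varphi=b+a\tau$, and at least $h^3/2$ when $\varphi=b+a\tau+z$.

Product sets can barely distinguish these two situations. Let $a,b,\tau$ be independent and uniform. For measurable sets $\mathcal A$ and $\mathcal B$, put
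$$I_z=\Pr\big[(a,b)\in\mathcal A,\ (\tau,\,b+a\tau+z)\in\mathcal B\big],$$
and define $I_0$ likewise. Let $U_k(a)$ and $V_k(\tau)$ be the Fourier coefficients of $1_{\mathcal A}$ and $1_{\mathcal B}$ in the angular variables. Then
$$I_z-I_0=\sum_{k\ne0}(e^{ikz}-1)\,\mathbb E\big[\overline{U_k(a)}\,V_k(\tau)\,e^{ika\tau}\big].$$
By Plancherel's theorem on the line, the $k$-th expectation has modulus at most
$$\big(2\pi/(|k|h)\big)^{1/2}\big(\mathbb E|U_k|^2\;\mathbb E|V_k|^2\big)^{1/2}.$$
Also $|e^{ikz}-1|\le\sqrt{2|k|z}$. The Cauchy–Schwarz inequality and Parseval's identity give
$$|I_z-I_0|\le\sqrt{4\pi z/h}=O(h^{1/4}). \tag{18}$$

We may assume $R\le M^{1/2}$, since otherwise the theorem holds. Put $\sigma=h^3/(2R)$. At $\varphi=b+a\tau+z$, some term $uv$ of (17) is at least $\sigma$ with probability at least $1/R$. Rescale this term so that $\max u=1$. Then $v\le4$, and the event is covered by the $O(\log M)$ products of
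$$\mathcal A_j=\{2^{-j-1}<u\le2^{-j}\},\qquad\mathcal B_j=\{v(t(\tau,\varphi))\ge2^j\sigma\},\qquad0\le j\le\log(4/\sigma).$$
On each product, the slack is at least $\sigma/2\ge h^{7/2}/4$. For large $M$ this exceeds the $O(h^4)$ bound, so $I_0=0$ for that product. By (18), $1/R=O(M^{-1/4}\log M)$. Since $1/(1-\rho)\le2M^4$, the theorem follows. ∎

**Remark 3.** These systems satisfy Assumption 2 with $Q=O(M^2)$. The factor $Q$ in (4) therefore cannot be replaced by one that grows more slowly than every positive power of $Q$.

## III. Main Results: Systems with Constant Input

Now let
$$x(t+1)=Ax(t)+Bu,\qquad y(t)=Cx(t)+Du,$$
with $u$ constant, and let $H_0=C(I-A)^{-1}B+D$ be the DC gain. For $\epsilon\in(0,1)$, reference and command governors use the tightened set [1]–[3]
$$\widetilde O_\infty=\{(x_0,u):\ H_0u\in(1-\epsilon)\mathbb Y,\ \ y(t)\in\mathbb Y\text{ for all }t\ge0\}.$$

**Theorem 4.** *There is an absolute constant $c$ such that, under Assumptions 1 and 2,*
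$$\mathrm{xc}(\widetilde O_\infty)\le qQ\Big(n+\log\frac{2\gamma}{\epsilon(1-\rho)}\Big)^c.$$

*Proof.* With $z_0=x_0-(I-A)^{-1}Bu$, the output is $y(t)=CA^tz_0+H_0u$. Suppose $H_0u\in(1-\epsilon)\mathbb Y$, so that $\kappa=y_j^u-(H_0u)_j\ge\epsilon y_j^u$. The upper slack of output $j$ is $\kappa(1-\bar y(t))$, where $\bar y(t)=C_jA^tz_0/\kappa$. At any time when both limits hold,
$$1\ge\bar y(t)\ge-\frac{y_j^l+y_j^u}{\epsilon y_j^u}\ge-\frac{2\gamma}\epsilon.$$
The lower slack is treated in the same way. On $\widetilde O_\infty$, every slack is therefore a positive multiple of a member of $\mathcal F_\Gamma$, with $\Gamma=2\gamma/\epsilon$.

Impose the $2q$ steady-state inequalities. As in (7), require each slack on $t<N$ to be a nonnegative combination of the dictionary from Theorem 2. These conditions are linear in $(x_0,u)$ and the coefficients, and they are solvable on $\widetilde O_\infty$. Conversely, they imply the constraints for $t<N$, and (5) implies the remaining ones. ∎

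## IV. Conclusions and Future Work

Slow dynamics and fast sampling can give the MAS many facets, but they do not by themselves force a long linear description. If resonance is bounded for all eigenvalues except one simple conjugate pair, the MAS has an exact lift whose size grows only polylogarithmically in $1/(1-\rho)$. With constant inputs, the growth in $1/\epsilon$ is also polylogarithmic. With two resonant pairs, a power of $1/(1-\rho)$ can be unavoidable at order seven.

The upper bounds are existence results with real coefficients. The exponent produced by the proof is large, and no bound on the time needed to construct the lift is claimed. Finding explicit lifts of practical size is the main next step. It also remains to settle the worst-case growth for orders four to six, and to treat additive disturbances, whose slacks need not satisfy a short linear recurrence.
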